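# k-Center Clustering with Distributed Dimensions: A Phase Transition in Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Euclidean $k$-center clustering when the dimensions of $n$ points are divided among a constant number of parties, a problem left open by Ding, Liu, Huang and Li (2016). Its communication complexity depends drastically on the approximation ratio. For every ratio above $\sqrt5/2\approx1.118$ it is $\Theta(n\log k)$ bits, the size of the output. For every ratio close enough to 1 it is $\Theta(n\min\{k\log k,\log n\})$ bits, which can be exponentially more per point. The upper bounds are deterministic, and the lower bounds hold for randomized protocols with any number of rounds. When clusters are measured by their diameters and there are enough parties, we locate the transition exactly, at ratio $\sqrt2$.

## 1. Introduction

The features of a data-set are often collected by different organizations or sensors, so that no machine sees a whole point. Ding et al. (2016) introduced the study of communication for clustering in this *distributed dimension* setting. They obtained a constant ratio for $k$-means with about $\log k$ bits per point from each party, and asked whether $k$-median and $k$-center admit similar guarantees.

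For $k$-means and $k$-median, dimension reduction has since given ratio $1+\epsilon$ with $O(\log k)$ numbers per point. The $k$-center problem resists this approach, because a single point can determine its cost. We show that the budget of Ding et al. buys a ratio far below the factor 2 of the classical greedy algorithm, but cannot buy ratio $1+\epsilon$.

### 1.1. Formulation

Let $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$. The dimensions are partitioned among $T$ parties, and party $l$ holds the projection $p_i^l$ of every point. The cost of a partition of $P$ into $k$ clusters is the largest radius of a cluster's minimum enclosing ball. The least possible cost is $\mathrm{OPT}$. In the *$k$-diameter* problem, the cost is the largest distance within a cluster.

**Communication model.** Each party talks only to a server, which must output the cluster memberships. We count bits and do not restrict local computation. Randomized protocols may use public coins and must succeed with probability $2/3$. Coordinates are $w$-bit integers with $w+\log d\le\sqrt n$. Our protocols can also return the coordinates of the centers for $O(kd)$ further words (Remark 1).

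**Note.** Throughout, $2\le k\le n/2$ and logarithms are binary. The number $T$ and the approximation ratio are constants.

### 1.2. Prior Work

We know of no earlier bounds specific to $k$-center in this model, but several methods can be adapted to it (Table 1).

Random projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves $k$-means and $k$-median costs (Makarychev et al., 2019). For $k$-center, a Gaussian projection needs $\Omega(\log n)$ dimensions to preserve the cost within a constant factor (Jiang et al., 2024). The parties can instead compress all their distances (Indyk & Wagner, 2022), simulate the greedy algorithm of Gonzalez (1985), or build the grid of Ding et al. from local $k$-center solutions.

| Method | Ratio | Communication |
|---|---|---|
| Metric compression | $1+\epsilon$ | $O(n\log n)$ bits |
| Random projection | $O(\beta)$ | $O(n\log k+n\log n/\beta^2)$ words |
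| Greedy | $2$ | $O(nk)$ words |
| Grid | $O(\sqrt T)$ | $O(n\log k)$ bits and $kd$ words |
| This paper | any ratio above $\sqrt5/2$ | $\Theta(n\log k)$ bits |
| This paper | any ratio in $(1,1.002]$ | $\Theta(n\min\{k\log k,\log n\})$ bits |

*Table 1. Results for $k$-center with distributed dimensions.*

**Other related work.** Huang et al. (2022) study $k$-means coresets in this model and prove an $\Omega(n)$ lower bound. Our $(1+\epsilon)$-approximation uses the search tree of Bădoiu, Har-Peled and Indyk (2002). Our lower bounds build on the information complexity method of Bar-Yossef et al. (2004).

### 1.3. Our Contributions

**Theorem 1.** *Fix $T\ge2$ and $\alpha>1$. The deterministic and randomized communication complexities of $\alpha$-approximate $k$-center are both:*

*(a) $\Theta(n\log k)$, if $\alpha>\sqrt5/2$;*

*(b) $\Theta(n\min\{k\log k,\log n\})$, if $\alpha\le1.002$;*

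*(c) $\Theta(n\log n)$, if $\alpha<3/\sqrt8\approx1.061$, $T\ge C_\alpha$ and $k\ge C_\alpha\log n$, where $C_\alpha$ depends only on $\alpha$.*

**Theorem 2.** *For $k$-diameter, both complexities are $\Theta(n\log k)$ if $\alpha>\sqrt2$. They are $\Theta(n\log n)$ if $1<\alpha<\sqrt2$, $k\ge3$ and $T\ge C_\alpha$.*

Three ideas drive the proofs.

1. The server can learn approximate distances from all points to $M$ adaptively chosen points for $O(\log M)$ bits per point.
2. Polynomially many such queries give ratio $\sqrt5/2+\epsilon$. Near ratio 1, however, an instance can contain $k^{\Omega(k)}$ candidate solutions, each ruled out by a different single point.
3. A protocol that decides whether all these points are present must reveal where they are, and this costs $\Omega(k\log k)$ bits per point.

## 2. $(\sqrt5/2+\epsilon)$-Approximation

### 2.1. Distance Queries

A *query* is either an input point, named by its index, or an affine combination of $O(1)$ earlier queries with coefficients from a fixed finite set.

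**Lemma 1.** *Fix $0<\delta\le1/10$ and let $k\le M\le n^{1/5}$. A deterministic protocol with $O(n\log M)$ bits answers $M$ adaptive queries in the following sense. After a query $q$, the server knows its exact distance to each earlier query, and for every $p\in P$ it knows a number $D(p,q)$ with*
$$\big|D(p,q)-\|p-q\|\big|\le\delta\,(\|p-q\|+\mathrm{OPT}).\tag{1}$$

We start from local clusterings, as Ding et al. do. A party then speaks only when the server's estimate would be wrong, and the mistakes are counted as in the analysis of the perceptron.

*Proof.* Each party runs the greedy algorithm on its own dimensions and sends the memberships. The largest local radius $\rho$ is announced. It is at most $2\,\mathrm{OPT}$. Each party also reports all local squared distances among its $k$ centers and the named input points, as these appear. This takes $O(M^2\sqrt n)=o(n)$ bits. The server can then compute local distances between affine combinations of these points.

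Let $\gamma=\delta/2$, fix a party, and work in its subspace. For each point $x$, the party and the server keep a proxy $y$, initially its local center. Let $s=\|x-y\|^2$. They also keep a number $\sigma$. It is $0$ if $s\le\gamma^2\rho^2/T$, and otherwise it is $s$ rounded down to the form $(1-\gamma)^j\rho^2$.

On a query $q$, the party repeats the following while $\sigma>0$ and
$$|\langle x-y,q-y\rangle|>\gamma\|x-y\|\,\|q-y\|.$$
It moves $y$ a distance $\gamma\sqrt\sigma$ along the line through $y$ and $q$, in the direction that approaches $x$, and reports the direction and the new $\sigma$. A move decreases $s$ by at least $2\gamma^2\sqrt{\sigma s}-\gamma^2\sigma\ge\gamma^2s/2$. Hence each proxy moves at most $B=O(1)$ times in the whole protocol.

When the loop ends, the server estimates $\|x-q\|$ by $\sqrt{\sigma+\|y-q\|^2}$. If $\sigma=0$, the error is at most $\gamma\rho/\sqrt T$. Otherwise $\|x-q\|^2$ lies within a factor $1\pm\gamma$ of $s+\|y-q\|^2$, and the error is at most $\gamma\|x-q\|$. Let $D(p,q)$ be the Euclidean norm of the $T$ local estimates. The triangle inequality gives (1).

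It remains to encode which proxies moved. If query $j$ causes $n_j$ moves, the party describes them with $\log\binom{n+n_j}{n_j}+O(n_j+\log n)$ bits. Since $\sum_j n_j\le Bn$,
$$\prod_j\binom{n+n_j}{n_j}\le\binom{Mn+Bn}{Bn}\le(e(M+1))^{Bn}.$$
The total is $O(n\log M)$. □

When more than $n^{1/5}$ queries are needed, we use the next lemma instead.

**Lemma 2.** *Both $k$-center and $k$-diameter have deterministic $(1+\epsilon)$-approximations using $O(n\log n)$ bits.*

*Proof.* Indyk and Wagner (2022, Theorem 1.2) show that $n$ Euclidean points with distances in $[1,\Phi]$ have a sketch of $O(\epsilon^{-2}n\log n+n\log\log\Phi)$ bits giving every distance within a factor $1\pm\epsilon$. Each party reports its duplicate points, finds a correct sketch, and sends it. The server then knows every diameter within this factor. It also knows every radius within this factor, because the squared radius of a set is the maximum of $\frac12\sum_{i,j}\lambda_i\lambda_j\|p_i-p_j\|^2$ over distributions $\lambda$ on the set. It picks the best partition. □

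### 2.2. The Algorithm

The server solves the problem on a small subset $S$ of the input. For each point $p$, this subset contains many points that resemble $p$ and spread in different directions around a common core. An optimal ball for $S$ contains many of them, and $p$ joins that cluster. Each point has a core at many levels of precision, and the choice of level in Step 4 produces the constant $\sqrt5/2$.

Let $\eta$ be a small constant with $1/\eta$ an integer, and let $\delta=\eta^3$.

**Algorithm 1: DISTDIM-K-CENTER**

1. Query any input point. Then, $k-1$ times, query an input point maximizing the estimated distance to the nearest earlier query. Call these points $G_0$, and let $r=\max_p\min_{g\in G_0}D(p,g)$. If $r=0$, assign each point to its nearest query and stop. Otherwise rescale so that $r=1$.
2. For $t=0,\dots,3\eta^{-3}$:
   - For each $g\in G_t$, grow a list $F_t(g)$ of at most $k/\eta$ input points, with repetitions allowed. A point $p$ is *eligible* if $D(p,g)\le1$ and every $q$ already listed satisfies
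   $$\tfrac12\big(D(p,g)^2+\|q-g\|^2-D(p,q)^2\big)\le3\eta.$$
   While possible, append and query an eligible point with the largest $D(p,g)$.
   - Let $G_t^+$ be $G_t$ together with all these lists. Query every point of
   $$G_{t+1}=\{g+\lambda(z-g): g,z\in G_t^+,\ \lambda\in\{0,\eta,-\eta\}\}.$$
3. Compute an optimal partition $S_1,\dots,S_k$ of the set $S$ of named input points. Let $R\le\mathrm{OPT}$ be its cost.
4. Let $f_t(p)=\min_{g\in G_t}D(p,g)^2$, attained at $g_t(p)$. Call level $t$ *quiet* for $p$ if $f_t(p)-f_{t+1}(p)\le\eta^2$. Let $t(p)$ be the first quiet level with
   $$f_t(p)\ge\theta_t:=1-\eta^3t.$$
   Assign $p$ to a cluster $j$ such that $S_j$ contains at least $1/\eta$ entries of $F_{t(p)}(g_{t(p)}(p))$.

A repeated query keeps its first answers.

**Theorem 3.** *For every $\epsilon>0$, $k$-center has a deterministic $(\sqrt5/2+\epsilon)$-approximation using $O(n\log k)$ bits.*

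*Proof.* We have $|G_{t+1}|\le3(2k|G_t|/\eta)^2$, and the number of levels is constant. So Algorithm 1 makes $k^{O(1)}$ queries. If this bound is at most $n^{1/5}$, Lemma 1 gives the communication cost. Otherwise $\log n=O(\log k)$, and we use Lemma 2.

We now bound the ratio. In the rest of the proof, hidden constants are absolute.

Two of the $k+1$ greedy points of Step 1, counting the final maximizer, share an optimal cluster. Thus (1) gives $r\le(2+3\delta)\mathrm{OPT}$. Using $G_0$ as centers gives $(1-2\delta)\mathrm{OPT}\le r$. The case $r=0$ is therefore solved exactly, and after rescaling $1/3\le\mathrm{OPT}\le5/4$. Distances of order 1 are estimated with error $O(\delta)$, and an estimate of at most 1 implies a distance of at most 2.

The values $f_t(p)$ are nonincreasing and lie in $[0,1]$. So fewer than $\eta^{-2}$ levels fail to be quiet, and $t(p)$ exists.

**A quiet level.** Write $t=t(p)$, $g=g_t(p)$ and $x=p-g$. Let $z\in G_t^+$ with $\|z-g\|\le12$. Both points $g\pm\eta(z-g)$ are in $G_{t+1}$, so quietness gives
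$$\|x\|^2\le\|x\mp\eta(z-g)\|^2+\eta^2+O(\delta).$$
Expanding,
$$|\langle x,z-g\rangle|\le\tfrac\eta2\big(1+\|z-g\|^2\big)+O(\eta^2).\tag{2}$$

Every entry of $F_t(g)$ is within distance 2 of $g$. By (2), $p$ stays eligible throughout the construction of this list. The list is therefore full, and Step 4 is well defined. Each entry $q$ also satisfies $\|q-g\|\ge\|x\|-O(\delta)$.

Any two entries have $\langle q-g,q'-g\rangle\le4\eta$. Hence the mean $\mu$ of any $1/\eta$ entries satisfies $\|\mu-g\|^2\le8\eta$. Let $c$ be the center of the set $S_j$ to which $p$ is assigned. Average $\|q-c\|^2\le R^2$ over $1/\eta$ entries in $S_j$ and expand around $g$. This gives
$$\|x\|^2+\|g-c\|^2\le R^2+O(\sqrt\eta).\tag{3}$$

**Moving the center.** Fix a nonempty output cluster, with $c$ as above. Let $s$ be the least $t(p)$ among its points, and let $K$ be the convex hull of their points $g_s(p)$. Let $c'$ be the point of $K$ nearest to $c$, and put $y=c-c'$. We use $c-y/2$ as the new center.

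Applying (3) to a point with $t(p)=s$ gives
$$\|y\|^2\le R^2-\theta_s+O(\sqrt\eta).$$
Every $p$ in the cluster also has $f_s(p)\le\theta_s+\eta$. This is immediate if $s<\eta^{-2}$. Otherwise one of the $\eta^{-2}$ levels preceding $s$, say $t'$, is quiet. Since $t'<t(p)$, we get $f_s(p)\le f_{t'}(p)<\theta_{t'}\le\theta_s+\eta$. Consequently $z=g_s(p)$ satisfies
$$\|y\|^2+\|p-z\|^2\le R^2+O(\sqrt\eta).\tag{4}$$

With $g$ and $x$ as before, direct expansion gives
$$\begin{aligned}\|p-c+y/2\|^2={}&\|x\|^2+\|g-c\|^2-\tfrac34\|y\|^2\\&+2\langle x,g-c'\rangle+\langle z-c',y\rangle+\langle g-z-x,y\rangle.\end{aligned}$$
The vertices of $K$ lie in $G_s\subseteq G_{t(p)}$, within distance 12 of $g$. By (2), both $\langle x,g-c'\rangle$ and $\langle x,g-z\rangle$ are $O(\eta)$ in absolute value. In particular $\|g-z-x\|^2=\|p-z\|^2+O(\eta)$. The choice of $c'$ gives $\langle z-c',y\rangle\le0$. Finally,
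$$\langle g-z-x,y\rangle\le\tfrac14\|g-z-x\|^2+\|y\|^2.$$
Combining these facts with (3) and (4),
$$\|p-c+y/2\|^2\le R^2+\tfrac14\big(\|y\|^2+\|p-z\|^2\big)+O(\sqrt\eta)\le\tfrac54R^2+O(\sqrt\eta).$$
Since $R\le\mathrm{OPT}$ and $\mathrm{OPT}\ge1/3$, a small enough $\eta$ completes the proof. □

## 3. $(1+\epsilon)$-Approximation

Lemma 1 lets the server explore an exponentially large search tree while paying only for the logarithm of its size.

**DISTDIM-K-CENTER-TREE.** Let $\epsilon\le1$, $\delta=\epsilon/10$ and $s=\lceil16/\epsilon^2\rceil$. A node of the tree consists of $k$ lists of input points, all empty at the root. At each node, query the means of the nonempty lists. Find and query an input point whose estimated distance to the nearest mean is largest, and call this distance the node's *value*. At the root, take any point and value $\infty$. The $k$ children are obtained by appending this point to one of the lists. Explore to depth $ks$, and assign the points to the means of a node of least value.

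**Theorem 4.** *For every $\epsilon>0$, $k$-center has a deterministic $(1+\epsilon)$-approximation using $O(n\min\{k\log k,\log n\})$ bits.*

*Proof.* There are $k^{O(k)}$ queries. We use Lemma 1 if this bound is at most $n^{1/5}$, and Lemma 2 otherwise.

Follow the branch that always appends a point to the list of its optimal cluster. Suppose every value on it exceeds $(1+2\epsilon)\mathrm{OPT}$. By (1), every point appended to a nonempty list is farther than $(1+\epsilon)\mathrm{OPT}$ from the mean of that list.

Some list reaches length $s$. Appending a point at distance $a$ from the mean of $t$ points increases the sum of squared deviations by $a^2t/(t+1)$. For that list, the sum therefore exceeds
$$(1+\epsilon)^2\Big(s-\sum_{t=1}^s\frac1t\Big)\mathrm{OPT}^2\ge(1+\epsilon)^2(1-\epsilon/2)\,s\,\mathrm{OPT}^2\ge s\,\mathrm{OPT}^2.$$
This is impossible inside a ball of radius $\mathrm{OPT}$. So some value is at most $(1+2\epsilon)\mathrm{OPT}$, and (1) gives ratio $1+O(\epsilon)$. □

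**Remark 1.** The two query algorithms give their centers as affine combinations of named points. In Lemma 2, the mean of a nearly maximizing $\lambda$ is a nearly optimal center, since its squared distance to the true center is at most the squared radius minus the variance. In each case the server can send rounded coefficients within the stated budget, and the parties return $kd$ coordinates.

## 4. Other Results

### 4.1. $k$-Diameter Clustering

**Theorem 5.** *For every $\epsilon>0$, $k$-diameter has a deterministic $(\sqrt2+\epsilon)$-approximation using $O(n\log k)$ bits.*

*Proof.* Proceed as in Theorem 3, but minimize the diameter in Step 3, obtaining the value $\Delta$. Let $p=g+x$ and $p'=g'+x'$ be assigned to the same cluster, with $t(p)\le t(p')$. Average $\|q-q'\|^2\le\Delta^2$ over the list entries that put $p$ and $p'$ there. As in (3),
$$\|x\|^2+\|x'\|^2+\|g-g'\|^2\le\Delta^2+O(\sqrt\eta).$$
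Since $g\in G_{t(p')}$, (2) gives $|\langle x',g-g'\rangle|=O(\eta)$. Hence
$$\|p-p'\|^2\le2\|x\|^2+2\|g-p'\|^2\le2\Delta^2+O(\sqrt\eta).$$
The optimal diameter of $P$ is at least $\max\{\Delta,1/3\}$. □

### 4.2. A Helly-Type Consequence

The proof of Theorem 3 bounds the output cost in terms of the optimum of $S$, and it applies to any finite set when exact distances are used. It therefore shows the following, in every dimension. *If every $k^{C_\epsilon}$ points of a finite set can be covered by $k$ unit balls, then the whole set can be covered by $k$ balls of radius $\sqrt5/2+\epsilon$.*

## 5. Lower Bounds

Any finite ratio needs $\Omega(n\log k)$ bits, for both objectives. Let one party hold the points $1,\dots,k$ on a line, followed by $n-k$ independent uniform samples from them. The optimum is zero, so a correct output determines all the samples. With Theorems 3 and 5, this proves Theorem 1(a) and the first half of Theorem 2.

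The other bounds use the following result. In *unique disjointness*, the parties hold subsets of $[N]$. These are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. The task is to decide which.

**Fact 1** (Bar-Yossef et al., 2004). *(i) For any constant number of parties, unique disjointness needs $\Omega(N)$ bits of randomized communication.*

*(ii) For two parties, generate disjoint sets $X,Y$ as follows. For each element, a fair coin selects a party, who includes it with probability $1/2$. Let $\xi$ be the sequence of selections. The transcript $\tau$ of any protocol with error at most $1/100$ on each valid input satisfies $I(X,Y;\tau\mid\xi)=\Omega(N)$.*

Since $X$ and $Y$ are independent given $\xi$, the last quantity is at most the *internal information cost* $I(X;\tau\mid Y)+I(Y;\tau\mid X)$.

In each construction, $k$ can be increased by adding remote isolated points, $n$ by adding duplicates, and $T$ by adding zero columns.

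### 5.1. Ratios Close to 1

Let $V=\mathbb F_2^L\setminus\{0\}$ and $m=|V|$. Call $(u,v)\in V^2$ *odd* or *even* according to its inner product. In the problem COVER, Alice holds $u_1,\dots,u_n\in V$ and Bob holds $v_1,\dots,v_n\in V$. They must accept exactly when every odd pair occurs among the pairs $(u_i,v_i)$.

**Theorem 6.** *For large $m$ and $n\ge m^{400}$, COVER needs $\Omega(n\log m)$ bits of randomized communication.*

We prove this in Section 5.2. Here we reduce COVER to $k$-center, assuming $m^2\le(k-1)!$.

**The instance.** A *word* is a sequence $\pi=(0,s_1,\dots,s_j)$ with distinct $s_1,\dots,s_j\in[k]$ and $j\ge0$. Write $\pi^-$ for $\pi$ without its last entry. Use the odd pairs to label distinct words whose entries are exactly $0,\dots,k-1$. For each labelled word, discard its extension by $k$.

Take mutually orthogonal vectors of two kinds:

- unit vectors $e_0,\dots,e_k$, and $f_\pi$ for every unlabelled word and for the empty sequence;
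- vectors $h$, $x_u$ and $y_v$ $(u,v\in V)$ of squared length $1/2$.

For a word labelled $(u,v)$, put $f_\pi=x_u+y_v$. The points are
$$a_s=3e_s\ \ (s\in[k]),\qquad p_\pi=e_{\mathrm{last}(\pi)}+f_\pi-f_{\pi^-},\qquad q_i=e_k+h-x_{u_i}-y_{v_i}.$$
Bob holds the coordinates of the vectors $y_v$, and Alice holds the rest. Each short vector can be half the sum of two basis vectors, so doubling makes all coordinates integers.

**Lemma 3.** *If some odd pair is missing, then $\mathrm{OPT}\le\sqrt3$. From any partition of cost less than $\sqrt{3+1/56}$, a missing odd pair can be read off.*

*Proof.* Let $s\notin\pi$ and $c(\pi,s)=(a_s+p_\pi)/2$. Both $a_s$ and $p_\pi$ are at squared distance 3 from this midpoint. For a word $\pi'$ ending in $s$,
$$\|p_{\pi'}-c(\pi,s)\|^2=3-\langle p_{\pi'},p_\pi\rangle.\tag{5}$$
This equals 4 if $\pi'$ is $\pi$ extended by $s$. Otherwise no negative term occurs in the inner product, and it is at most 3. If $\pi$ has label $(u,v)$, then
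$$\|q_i-c(\pi,k)\|^2=\tfrac52+\tfrac12[u_i=u]+\tfrac12[v_i=v].\tag{6}$$

Suppose the label of $(0,s_1,\dots,s_{k-1})$ is missing. Let $\pi_0,\dots,\pi_{k-1}$ be its nonempty prefixes, and let $s_k=k$. Take the balls of radius $\sqrt3$ around $c(\pi_{j-1},s_j)$ for $j\in[k]$. Ball $j$ contains $a_{s_j}$, $p_{\pi_{j-1}}$, and the point of every word ending in $s_j$ other than $\pi_j$. By (6), ball $k$ also contains every $q_i$. So all points are covered.

Now consider a partition of cost less than $\sqrt{3+1/56}$. The points $a_s$ are at mutual distance $\sqrt{18}$, so each cluster contains exactly one. Number the clusters accordingly. If $p_\pi$ is in cluster $s\notin\pi$, the center of that cluster is within $\sqrt{1/56}$ of $c(\pi,s)$. Every point of the cluster is then at distance less than
$$\sqrt{3+1/56}+\sqrt{1/56}=\sqrt{7/2}$$
from $c(\pi,s)$.

Start with $\pi_0=(0)$, and repeatedly extend $\pi_j$ by the number $s_{j+1}$ of the cluster containing $p_{\pi_j}$. This number is always new. Indeed, the squared distance from $p_{\pi_j}$ to $c(\pi_{i-1},s_i)$ is 4 for $i=j$ and 6 for $i<j$. The walk can therefore end only at a discarded extension. So it reaches a labelled word whose point lies in cluster $k$.

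A point $q_i$ carrying this label would be at squared distance $7/2$ from the last midpoint, and $11/2$ from each earlier one. It could lie in no cluster. Hence the label is missing. □

*Proof of Theorem 1(b).* Theorem 4 gives the upper bound. For the lower bound, let $k'\le k$ be maximal with $k'!\le n^{1/400}$, and let $L$ be maximal with $m^2\le(k'-1)!$. We may assume that $\min\{k\log k,\log n\}$ exceeds a large constant, since otherwise $\Omega(n\log k)$ suffices. Then $L=\Theta(\min\{k\log k,\log n\})$.

Build the instance for $k'$ and pad it to $k$. There is room for at least $n/4\ge m^{400}$ points $q_i$. Alice simulates the server, reads a candidate pair from the output, and checks with Bob whether it is missing, using $O(n)$ bits. Since $3\cdot1.002^2<3+1/56$, Lemma 3 shows that this solves COVER. Apply Theorem 6. □

### 5.2. Proof of Theorem 6

The usual direct sum argument does not apply. An added odd pair changes the answer only when that pair was the last one missing, and a single known pair can be searched for with $O(n)$ bits. We show that a correct protocol must nevertheless react to a *redundant* odd pair.

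Fix a protocol with $cn$ bits and error at most $1/100$, where $c\ge1$. Its transcript $\tau$ includes the public coins. Let $\nu$ be uniform on even pairs, and let $v^\perp=\{u\in V:\langle u,v\rangle=0\}$. All $o(1)$ terms refer to $m\to\infty$.

**Tags.** Each position $i$ gets a tag $Z_i$, which is either a full pair or a half tag $(u,*)$ or $(*,v)$. The *default filling* replaces each $*$ independently and uniformly, subject to the pair being even. Given the tags, the two players' inputs are independent.

Fix $i$, the other tags and $\tau$. By the rectangle property, the probability of $\tau$ when position $i$ holds $(u,v)$ has the form $a(u)b(v)$. Here $a$ depends only on the distribution of Alice's other entries, and $b$ only on that of Bob's.

Say that *Alice hides* $(u,v)$ at $i$ if at least $m^{2/3}$ elements $u'\in v^\perp$ have $a(u')\ge a(u)/m$. Define hiding for Bob symmetrically. The pair is *hidden* if both hide it, and *exposed* otherwise.

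Lindsey's lemma states that $|\sum_{u'\in U,\,v'\in U'}(-1)^{\langle u',v'\rangle}|\le\sqrt{2^L|U||U'|}$. So two sets of size at least $m^{2/3}$ span an even pair. Thus a hidden pair has *substitutes* $u',v'$ such that
$$(u',v),\ (u,v'),\ (u',v')\text{ are even},\qquad a(u')\ge a(u)/m,\quad b(v')\ge b(v)/m.\tag{7}$$

**Two experiments.** Reserve at most $m^2$ positions and give them fixed full tags. Choose $R$ uniformly from $\{0,\dots,m^{300}-1\}$. Give $R$ random unreserved positions full tags drawn independently from $\nu$. The remaining positions are *free* and get independent uniform half tags.

Experiment 0 runs the protocol on the default filling. Experiment 1 depends on an odd pair $(u,v)$. It also picks a random free position $i$, changes its tag to $(u,*)$, and places $(u,v)$ there.

**Lemma 4.** *For every event $E$ determined by $(Z,\tau)$,*
$$\Pr\nolimits_1[E\text{ and }(u,v)\text{ is hidden at }i]\le\sqrt{\Pr\nolimits_0[E]}+o(1).$$
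*The same holds if the tag $(*,v)$ is used instead.*

*Proof.* Let $b(*)$ be the average of $b$ over $u^\perp$. Put $\ell_i=2m\,b(v)/b(*)$ if $Z_i=(u,*)$ and $(u,v)$ is hidden at $i$, and $\ell_i=0$ otherwise, reading $0/0$ as 0. Hiding implies $b(v)\le m^2b(*)$, so $\ell_i\le2m^3$.

Let $\ell$ be the average of $\ell_i$ over the free positions. The probability in the lemma equals $\mathbb E_0[\ell\,1_E]$. By Cauchy–Schwarz, it suffices to prove $\mathbb E_0\ell^2\le1+o(1)$. The diagonal terms contribute $o(1)$, so consider two distinct random free positions $i,i'$.

*Step 1: the two positions are nearly independent.* We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Experiment 0 can be generated by giving half tags to all unreserved positions, filling them, ordering them randomly, and revealing the first $R$ contents.

Let $H_r$ be the entropy of content $r+1$, given the order, the half tags, $\tau$ and the first $r$ contents. By symmetry of the order, the conditional mutual information between contents $r+1$ and $r+2$ is $H_r-H_{r+1}$. These differences sum to at most $\log m$. Let $\Delta$ be the $\ell_1$ distance between the joint law of the contents of $i,i'$ given $(Z,\tau)$ and the product of its marginals. Pinsker's inequality gives $\mathbb E_0\Delta\le m^{-149}$.

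Fix $\omega$, consisting of $i$, $i'$, the other tags and $\tau$. If the two positions hold $(u_1,v_1)$ and $(u_2,v_2)$, the probability of $\tau$ has the form $A(u_1,u_2)B(v_1,v_2)$. Let $\mu$ be its maximum over even contents. Write $\int$ for the sum over $\tau$ and the expectation over the rest of $\omega$. Then $\int\mu\le m^4$ and $\int A(u,u)B(v,v)=1$.

Call $\omega$ *good* if
$$A(u_1,u_2)^2\,\big|B(v_1,v_2)B(v_1',v_2')-B(v_1,v_2')B(v_1',v_2)\big|\le m^{-100}\mu^2\tag{8}$$
whenever $v_1,v_1'\in u_1^\perp$ and $v_2,v_2'\in u_2^\perp$, and likewise with the players exchanged.

Under the tags $(u_1,*),(u_2,*)$, the joint law of the contents is $AB$ divided by a normalizing sum. This sum is at most $m^2\mu$, and also at most $m^2\Pr_0[\tau\mid Z]$. Every $2\times2$ minor of the law is at most $2\Delta$ in absolute value. So a violation of (8) implies $\mu\le2m^{104}\Pr_0[\tau\mid Z]\,\Delta$. Each pair of half tags has probability $(2m)^{-2}$, and therefore
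$$\int_{\text{not good}}\mu\le8m^{106}\,\mathbb E_0\Delta=O(m^{-43}).$$

*Step 2: the second moment.* Let an argument $*$ of $B$ denote averaging over $u^\perp$. Then $\mathbb E_0[\ell_i\ell_{i'}]$ is the integral of
$$Q=\frac{A(u,u)B(v,*)B(*,v)}{B(*,*)}$$
over those $\omega$ for which $(u,v)$ is hidden at both positions when both have tag $(u,*)$.

For these $\omega$, both $B(v,*)$ and $B(*,v)$ are at most $m^2B(*,*)$, so $Q\le m^4\mu$. Thus the $\omega$ that are not good contribute $o(1)$, and so do those with $Q\le m^{-5}\mu$. For the others we show that $Q=(1+o(1))A(u,u)B(v,v)$, which finishes the proof.

Scale $A$ and $B$ so that $A(u,u)=\mu=1$. Then $B\le1$ on $u^\perp\times u^\perp$, and $B(v,*),B(*,v)\ge m^{-7}$. Let $(u_1,v_1)$ and $(u_2,v_2)$ be substitutes at $i$ and $i'$. By (7),
$$A(u_1,u),\,A(u,u_2)\ge m^{-1},\qquad B(v_1,*),\,B(*,v_2)\ge m^{-8}.$$
By averaging, (8) allows $*$ in any slot where Alice's entry is $u$. We apply it five times, writing $\approx$ for equality up to a factor $1+o(1)$.

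| Fixed entries | Relation | Consequence |
|---|---|---|
| Alice: $(u,u)$ | $B(v_1,v_2)B(*,*)\approx B(v_1,*)B(*,v_2)$ | $B(v_1,v_2)\ge m^{-17}$ |
| Bob: $(v_1,v_2)$ | $A(u_1,u_2)\approx A(u_1,u)A(u,u_2)$ | $A(u_1,u_2)\ge m^{-3}$ |
| Alice: $(u_1,u)$ | $B(v,v_2)B(v_1,*)\approx B(v,*)B(v_1,v_2)$ | $B(v,v_2)\ge m^{-25}$ |
| Alice: $(u,u_2)$ | $B(v_1,v)B(*,v_2)\approx B(*,v)B(v_1,v_2)$ | $B(v_1,v)\ge m^{-25}$ |
| Alice: $(u_1,u_2)$ | $B(v,v)B(v_1,v_2)\approx B(v,v_2)B(v_1,v)$ | |

In each row the right side is at least $m^{-50}$ and the additive error is at most $m^{-66}$. Combining rows 1, 3, 4 and 5 gives $B(v,v)\approx B(v,*)B(*,v)/B(*,*)$. □

**A test for one pair.** Given $(u,v)$, the players publicly reserve random positions for one copy of every odd pair. They publicly draw the other tags as above and choose a random free position. They place $(u,v)$ there, fill the other free positions privately, and run the protocol. The test accepts if $(u,v)$ is exposed at its position.

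*Every odd pair is accepted with probability at least $1/8$.* First reserve only the other odd pairs. The protocol accepts with probability at most $0.01$ in Experiment 0, and at least $0.99$ in Experiment 1. By Lemma 4, the inserted copy, at position $i$, is exposed with probability at least $0.88$. So one player, say Alice, hides it with probability at most $0.56$.

Now reserve $i$ as well, and insert a second copy at $i'$ with tag $(u,*)$. Apply Lemma 4 to the event that Alice hides $(u,v)$ at $i$, and average over the reserved positions using Jensen's inequality. The probability that this event holds and the pair is hidden at $i'$ is at most $\sqrt{0.56}+o(1)<3/4$.

Alice's function $a$ at $i$ is the same whether $i'$ has tag $(u,*)$ or $(u,v)$. So with probability at least $1/4$, one of the two copies is exposed when the other is fully tagged. The two copies are exchangeable, and the claim follows.

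*A random even pair is rarely accepted.* Under the default filling, the contents are independent given $Z$, and at least $n/2$ positions are free. So, given $Z$, the transcript carries at most $2c$ bits of information about a random free position. Its tag reveals either side with probability $1/2$. Hence, for $(u,v)\sim\nu$, the simulation has internal information cost at most $4c$.

If Alice does not hide an even pair $(u,v)$, then $u$ is among the $m^{2/3}$ most likely elements of $v^\perp$, given $v$, $\tau$ and the public choices. By Fano's inequality for lists, this has probability at most
$$\frac{4c+1}{\log(|v^\perp|/m^{2/3})}=O(c/L).$$
The same holds for Bob. Thus either $c=\Omega(L)$ and we are done, or the test accepts $\nu$ with probability at most $1/50$.

**Conclusion.** To evaluate the test, sort $V$ by decreasing $a$, which both players know. Alice counts the elements of weight at least $a(u)/m$. Bob finds the shortest prefix containing $m^{2/3}$ elements of $v^\perp$. Comparing these two $L$-bit numbers with error $1/100$ takes $O(\log^2L)$ bits, by binary search with hashing. Bob's hiding is tested in the same way.

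Before the test, replace $(u,v)$ by $(Gu,G^{-\top}v)$ for a public random invertible matrix $G$. This preserves parity and turns every even pair into a sample from $\nu$. The bound $4c$ now holds under any distribution on even pairs. Indeed, conditional mutual information is at most the expected divergence from any reference law, and we can take the conditional transcript laws under $\nu$ as references.

A constant number of repetitions therefore computes the parity of every pair with error $1/100$. The internal information cost is $O(c+\log^2L)$ under every distribution on even pairs. This solves unique disjointness on $L-2$ elements, with the last two coordinates keeping the vectors nonzero. Fact 1(ii) gives $c=\Omega(L)$. □

### 5.3. Larger Ratios with More Parties

Split an instance of $T$-party unique disjointness into $n_0$ blocks of length $\ell$, where $\ell$ is maximal with $\ell(T+1)^\ell\le n_0$. By Fact 1(i), the instance needs $\Omega(n_0\log n_0)$ bits.

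Block $i$ is a tuple $\sigma_i$ of $T$ subsets of $[\ell]$. Call a tuple *clean* if its sets are pairwise disjoint, and *marked* if they share one element and are otherwise pairwise disjoint. There are at most $n_0$ tuples of each kind. Let
$$\varphi(\sigma)=T^{-1/2}\sum_{l=1}^T g_{l,\sigma^l},$$
where the vectors $g_{l,\cdot}$ are orthonormal and lie in the dimensions of party $l$. These unit vectors have nonnegative inner products. A clean tuple and a marked tuple agree in at most one component, so their inner product is at most $1/T$. The points below can be scaled and rounded to integers without losing the strict gaps.

*Proof of the second half of Theorem 2.* Lemma 2 gives the upper bound. For the lower bound, take the points $\varphi(\sigma_i)$, together with $-\varphi(\sigma)$ for every marked $\sigma$. For a disjoint input, this set has diameter at most $\sqrt{2+2/T}$. For an intersecting input it has diameter 2, and it splits into two sets of diameter at most $\sqrt2$.

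Place two such sets far apart, with $k=3$ and $n_0=\Theta(n)$. Choose $T$ so that $\alpha\sqrt{2+2/T}<2$. If exactly one input intersects, a correct output spends two clusters on it and so identifies it.

To decide a single input, pad each party's set to a fixed size with private elements, and permute the universe at random. This enlarges the universe by a constant factor and makes all intersecting inputs identically distributed. Pair the input, in random order, with a publicly sampled input from that distribution. The public input is identified with probability at least $2/3$ if ours is disjoint, and at most $1/2$ otherwise. Repetition and Fact 1(i) give $\Omega(n\log n)$. □

*Proof of Theorem 1(c).* Lemma 2 again gives the upper bound. For the lower bound, we repeat the walk of Lemma 3 on a hexagonal lattice.

**The instance.** Fix a large integer $q$. In the hexagonal lattice with squared edge length $3/2$, nonadjacent sites have squared distance at least $9/2$. Take an induced subgraph consisting of a root, then $r$ cycles of length greater than $2q$ joined in series by paths, and then a tail of $q$ sites. It can be drawn with $O(rq)$ sites. Let $b_s$ be the position of site $s$.

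A *word* is now a simple path from the root. There are $O(2^r)$ words, and $n_0=2^r$ of them reach the end of the tail. Call these *routes*. Choose $2^r=\Theta(n)$.

If $\pi$ is the prefix of route $i$ ending at the $t$-th tail site, let $f_\pi=\varphi_t(\sigma_i)$, where $\varphi_1,\dots,\varphi_q$ are orthogonal copies of $\varphi$. Every other word gets a new orthonormal vector $f_\pi$. All these vectors are orthogonal to the lattice plane. Put
$$w_\pi=\frac{(-1)^{|\pi|}}{\sqrt q}\sum_{\pi'}f_{\pi'},\qquad p_\pi=b_{\mathrm{last}(\pi)}+\frac{\sqrt3}2w_\pi,$$
where $\pi'$ ranges over the $q$ longest prefixes of $\pi$. For short words, use $q-1$ further orthonormal vectors, as if a fixed path preceded the root.

The instance contains three kinds of points:

- $p_\pi$ for every word other than a route;
- for every clean $\sigma$, the point that a route with tuple $\sigma$ would have, which depends only on $\sigma$ because the lattice is bipartite;
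- an *anchor* $b_s\pm\frac{\sqrt3}2e$ for every site other than the root, where $e$ is a new unit vector and adjacent sites have opposite signs.

The number of clusters equals the number of anchors, which is $O(\log n)$.

**Reading the output.** Suppose all clusters have squared diameter less than $\frac92-\frac3{2q}$. Anchors are at squared distance at least $9/2$, so each cluster contains exactly one. A point can join only the anchor of its own site or of a neighbor.

Start at the root, and repeatedly extend the current word by the site of the anchor that its point joins. Consecutive points of this walk have squared distance $\frac92-\frac3{2q}$, so a point cannot join the anchor of its own site. Nor can it join an anchor used earlier, since that cluster would then contain points at two different neighbors of one site. So the walk continues until its next point is absent. This happens only at a route whose tuple is marked, and the output identifies that route.

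**A good solution.** Suppose route $i$ is marked, with prefixes $\pi_0,\pi_1,\dots$ ending at sites $s_0,s_1,\dots$. For $j\ge1$, give site $s_j$ the center
$$b_{s_j}+\tfrac13\big(p_{\pi_{j-1}}-b_{s_j}\big).$$
Give every site $s$ off the route the center $b_s$.

The center of $s_j$ is at distance 1 from $p_{\pi_{j-1}}$. Its squared distance to a point $b_{s_j}+\frac{\sqrt3}2w'$ is $1-\frac12\langle w',w_{\pi_{j-1}}\rangle$. If another word ending at $s_j$ shared an input-independent summand with $w_{\pi_{j-1}}$, that word and $\pi_j$ would create a cycle of length at most $2q$. All other overlaps pair the marked tuple with a clean one. So the inner product is at least $-1/T$ for every point at $s_j$ except $p_{\pi_j}$. That point is covered by the next center, or is absent at the last site. Hence $\mathrm{OPT}^2\le1+\frac1{2T}$.

For $\alpha^2<9/8$, choose $q$ and $T$ so that $4\alpha^2\big(1+\frac1{2T}\big)<\frac92-\frac3{2q}$. On an intersecting input, a correct output then identifies the marked block, which the server verifies with $O(\log n)$ bits. Fact 1(i) gives $\Omega(n\log n)$. □

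## 6. Future Work

We have not located the transition for $k$-center exactly. With enough parties, the best ratio attainable with $O(n\log k)$ bits lies between $3/\sqrt8$ and $\sqrt5/2$. For two parties, our lower bound reaches only $1.002$. There may also be intermediate regimes between $\log k$ and $k\log k$ bits per point. Finally, the constant in Theorem 3 is exponential in a power of $1/\epsilon$, and a practical protocol would need to reduce it.

## References

Bădoiu, M., Har-Peled, S., and Indyk, P. Approximate clustering via core-sets. In *STOC*, 2002.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

Ding, H., Liu, Y., Huang, L., and Li, J. K-means clustering with distributed dimensions. In *ICML*, 2016.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

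Huang, L., Li, Z., Sun, J., and Zhao, H. Coresets for vertical federated learning: Regularized linear regression and K-means clustering. In *NeurIPS*, 2022.

Indyk, P. and Wagner, T. Optimal (Euclidean) metric compression. *SIAM Journal on Computing*, 2022. arXiv:2110.03152.

Jiang, S. H.-C., Krauthgamer, R., and Sapir, S. Moderate dimension reduction for k-center clustering. In *SoCG*, 2024. arXiv:2312.01391.

Makarychev, K., Makarychev, Y., and Razenshteyn, I. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*, 2019.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
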